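# BRANCHING WITHOUT READING: THE LIMITS OF OUTCOME-GUIDED CONTINUATION SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Length predictors for large language models (LLMs) can be trained on continuations that branch from shared prefixes, with pilot outcomes deciding where the budget goes. We ask how much branching can achieve from outcomes alone. A learner estimates the probability $p$ that a response is long. It makes $B$ adaptive continuation calls, sees whether each response is long, receives the text of every long response, and may read $N\le B$ short ones. We prove that around *every* generator with $p\le 1/4$, whatever its depth and vocabulary, the minimax relative squared error is at least a universal constant times

$$\min\Big\{1,\ \frac{\log^2(2+N/(pB))}{pB+N}\Big\}.$$

A splitting rule attains this rate whenever one token can raise the chance of a long response by at most a constant factor. Hence a learner that reads no short response cannot beat independent sampling by more than a constant. If at most $K$ unread responses descend from any unread sampled prefix, the constant is $1+O(Kp)$. The large savings offered by branching therefore require interpreting the responses that did not become long.

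## 1 INTRODUCTION

The response lengths of an LLM can be heavy-tailed even for a fixed prompt (Wang et al., 2026). Rare long responses hold memory and delay other requests, so their probability is an important part of a length forecast. It is also expensive to measure: independent sampling needs about $1/(p\delta^2)$ generations to estimate a probability $p$ with relative error $\delta$.

Branching is a natural remedy. BranD (Anonymous, 2027) draws two pilot continuations at each candidate prefix, uses their lengths to help allocate a budget of calls, and reuses the sampled paths as supervision. Math-Shepherd (Wang et al., 2024) scores prefixes by the outcomes of their continuations. In simulation, multilevel splitting replaces the factor $1/p$ by $\log^2(1/p)$ when a good score for intermediate states is available (Kahn & Harris, 1951; Glasserman et al., 1999). Liu et al. (2026) obtain such scores from LLM representations.

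These methods draw on two sources of information: how a continuation ends, and what its prefixes contain. It is plausible that the first would suffice. Pilots can estimate the missing score, and every long response exhibits a whole sequence of promising prefixes. This raises our question: *can branching guided by outcomes improve the forecast at the starting prefix, and if not, how many responses must be read?*

We determine the trade-off between calls and reads. The analysis has three components: (i) *a reweighting of short responses*, which changes $p$ without changing the law of the long ones; (ii) *a bound for sealed clusters*, which limits what adaptive branching from unread prefixes can reveal; and (iii) *splitting with few reads*, which matches the lower bound, including its logarithm. The lower bound holds for each generator separately and covers all adaptive policies and all estimators.

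## 2 PROBLEM FORMULATION

This section describes the generator, the learner's actions, and the risk. Logarithms are natural unless a base is shown.

**Long-Response Probability.** A generator $P$ is a positive distribution on the leaves $\omega$ of a finite prefix tree with root $o$. We pad responses with blanks to a common depth $D$, and write $u\preceq v$ if $u$ is a prefix of $v$. A response is *long* if its unpadded length $L$ exceeds a threshold $r_0$, and *short* otherwise. Any other binary label, such as correctness, could be used instead. Define

$$\mu_v=P(\text{long}\mid v),\qquad \mu_v^*=\max_{u\preceq v}\mu_u,\qquad p=\mu_o>0,\qquad q=1-p. \tag{1}$$

The *jump factor* $\rho\ge1$ is the least number such that $\mu_c\le\rho\mu_v$ whenever $c$ is a child of $v$.

**Calls and Reads.** The learner adaptively chooses between two actions.

- A *call* samples a fresh continuation to termination. Its origin is either a prefix that the learner names, or a position in an earlier response, whose text need not be known. A long response is displayed in full, including its inherited prefix. A short response is reported only as "short" and stays *sealed*.
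- A *read* displays one sealed response in full.

Reading models the ability to interpret a response, for example by running a useful predictor over its prefixes. When lengths take two values, a pilot that looks only at lengths uses no reads.

**Risk.** For $0<\epsilon\le1$, let $\mathcal N_\epsilon$ contain the generators $P'$ with $(1+\epsilon)^{-1}\le P'(\omega)/P(\omega)\le1+\epsilon$ for all $\omega$. The learner knows $P$ and samples from an unknown $P'\in\mathcal N_\epsilon$ with long-response probability $p'$. It may randomize, and it stops after a bounded number of actions. It has budget $(B,N)$ if, under every such $P'$, it makes at most $B$ calls and $N$ reads in expectation. We take $B$ to be a positive integer and $0\le N\le B$, and set

$$\mathcal R_\epsilon=\sup_{P'\in\mathcal N_\epsilon}\mathbb E_{P'}(\widehat p-p')^2,\qquad \mathcal R^\star(B,N)=\inf_{\text{learners}}\mathcal R_1. \tag{2}$$

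Independent sampling from the root has $\mathcal R_\epsilon\le(1+\epsilon)pq/B$.

**Key Challenge.** Two features prevent a reduction to independent coin flips. First, the learner can restart from prefixes where long responses are common, so it may observe far more than $pB$ of them. Second, branching from sealed positions produces dependent outcomes, and this dependence carries information about the hidden text. Both effects must be bounded without any dependence on $D$.

## 3 OUR APPROACH

We first construct perturbations that are hard to detect (Section 3.1) and control the dependence among sealed responses (Section 3.2). We then give a matching sampling rule (Section 3.3) and state the guarantees (Section 3.4).

### 3.1 Reweighting Short Responses

Fix a threshold $\theta\in(0,1]$, and call a prefix *low* if $\mu_v^*<\theta$. We perturb $P$ by increasing the weights of responses that stay low throughout. All of these are short, so the conditional law of a long response is unchanged. The generator is also unchanged below any prefix that is not low. A call can therefore be informative only in the low region, where long responses are rare.

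To obtain the sharp rate, we tilt by $\log^+(\theta/\mu_\omega^*)$. Its mean is of order $\log(\theta/p)$, while its conditional variance at every prefix is bounded. It thus moves $p$ quickly and reveals little in any single read.

### 3.2 Controlling Sealed Clusters

The calls build a forest whose vertices are sampled occurrences of prefixes. Two draws of the same token give distinct vertices. A vertex is *open* once its prefix has been named or displayed, and *sealed* otherwise. A *cluster* is a connected component of sealed vertices together with its open parent, called its *top*. The size $|T|$ of a cluster $T$ is its number of leaves, all of which are short.

We show that the log-likelihood of a small cluster changes at rate at most $2\theta|T|$, whatever its shape or depth. Large clusters are broken up by giving the learner free reads, and $O(\theta B)$ of these suffice.

A learner has *fan-out $K$* if it uses sealed origins only in clusters of size below $K$. Learners that always name their origins have fan-out one. BranD's sampling pattern, with $J$ origins per ordinary trajectory, two pilots per origin and production cap $U$, has fan-out at most $1+J(U+2)$.

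### 3.3 Splitting with Few Reads

Given positive integers $k$ and $m$, define the level and multiplicity of a prefix by

$$j(v)=\lfloor\log_2(\mu_v^*/p)\rfloor,\qquad n_v=\begin{cases}2^{j(v)},&j(v)<k,\\ 2^km,&j(v)\ge k.\end{cases} \tag{3}$$

A *run* starts with one call from the root. Whenever a sampled path steps from $v$ to a nonterminal child $c$, we make $n_c/n_v-1$ further calls from $c$. A short response is read only if its origin has level below $k$. No other read is needed, since the multiplicity is constant from level $k$ onward.

The run returns the weighted count of long responses, where a leaf with parent $v$ has weight $1/n_v$. This is classical splitting, except that reading stops once outcomes alone are informative enough.

### 3.4 Theoretical Guarantees

Write

$$\Lambda=\log\Big(2+\frac N{pB}\Big),\qquad \Psi=\min\Big\{1,\frac{\Lambda^2}{pB+N}\Big\}.$$

**Theorem 1** (Calls versus reads). *There are universal constants $c_0,c_1>0$ such that every generator with $p\le1/4$ satisfies*

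$$c_0\,p^2\,\Psi\ \le\ \mathcal R^\star(B,N)\ \le\ c_1\,\rho\,p^2\,\Psi. \tag{4}$$

Both bounds hold at finite budgets, and the lower bound makes no assumption on jumps or fan-out. Our constants are crude. The next result recovers the exact constant when clusters are small.

**Theorem 2** (Sharp constant). *Consider a learner with fan-out $K$. Suppose that $K=1$ and $p\le1/2$, or that $Kp\le1/6$. With $\chi=(1+27(K-1)p)^3$,*

$$\mathcal R_\epsilon\ \ge\ \frac{(1+\epsilon)^{-4}\,p^2q^2}{\chi\,\big(pqB+\tfrac9{16}N\big)+4\pi^2/\epsilon^2}. \tag{5}$$

Take $K=1$ and $N=0$, and let $B\to\infty$ and then $\epsilon\to0$. The bound becomes $pq/B$. Independent sampling is therefore exactly asymptotically optimal, even against a learner that sees every long response and can restart anywhere along it. With fan-out $K$, the possible improvement is at most the factor $\chi$. The proofs are in Appendix B.

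## 4 CONSEQUENCES AND EXAMPLES

This section interprets the rate, relates it to length prediction, and examines the assumptions. We report no experiments.

### 4.1 The Value of a Read

Table 1 lists three regimes. Nothing is gained in order until the number of short responses read exceeds $pB$, the expected number of long responses under independent sampling. At $N=B$, the theorem recovers the classical splitting rate and shows that no generator permits a better one.

*Table 1: Order of $\mathcal R^\star/p^2$ for bounded $\rho$, when this order is below one.*

| Reads | Relative squared error |
|---|---|
| $N\le pB$ | $1/(pB)$ |
| $N=\sqrt p\,B$ | $\log^2(1/p)/(\sqrt p\,B)$ |
| $N=B$ | $\log^2(1/p)/B$ |

### 4.2 Length-Distribution Prediction

BranD measures error by the squared distance between cumulative distribution functions, which equals the excess continuous ranked probability score (CRPS). The lower bound extends to this loss.

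**Corollary 1** (Excess CRPS). *Let $p\le1/4$. Every estimate $\widehat F$ of the length distribution obtained with budget $(B,N)$ satisfies*

$$\sup_{P'\in\mathcal N_1}\mathbb E_{P'}\sum_r\big(\widehat F(r)-P'(L\le r)\big)^2\ \ge\ c_0\Psi\sum_{r\ge r_0}P(L>r)^2. \tag{6}$$

In practice the text of a short response is visible, but this helps only if the learner can relate it to other prefixes. To make this precise, define a random *$W$-disguise* of $P'$ on the complete $W$-ary tree of depth $D$. Give the root the hidden label $o$, and label the children of a vertex labeled $v$ independently from $P'(\cdot\mid v)$. Tokens are uniform, and a response is long if its hidden label is long. Let $\widetilde p$ be the resulting long-response probability.

**Proposition 1** (Uninterpreted text). *Suppose a learner sees every token and outcome of a $W$-disguise and makes at most $B$ calls, from the root or from observed prefixes. Averaging also over the disguise,*

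$$\sup_{P'\in\mathcal N_1}\mathbb E(\widehat p-\widetilde p)^2\ \ge\ \mathcal R^\star(B,0)-B^2/W-2/\sqrt W. \tag{7}$$

Thus pilots cannot compensate for features that are unrelated to the outcome.

### 4.3 Role of the Assumptions

Consider a *ladder* that emits $d\ge2$ fair binary tokens. The response is long if all are ones, and all short responses have the same length. Here $p=2^{-d}$ and $\rho=2$.

**Which responses are sealed.** If the long response were sealed and the short ones displayed, nothing would be lost, because only one response is long. Sealing the short ones instead raises the large-budget error by a factor of order $2^d/d^2$.

**Exact lengths.** If the ladder stops at its first zero, the length of a short response identifies its text. An exact length can therefore be as useful as a read, and the bound for $N=0$ cannot hold for all learners that see exact lengths.

**Large jumps.** If the first token decides the outcome and everything afterwards is deterministic, then $\rho=1/p$ and branching is useless even with $N=B$. The upper bound must therefore depend on $\rho$.

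## 5 CONCLUSION AND FUTURE WORK

We separated two resources in branching supervision: sampling a continuation and reading it. For generators with bounded jumps, Theorem 1 gives their joint value up to constants. For every generator, outcomes and long responses alone improve on independent sampling by at most a universal factor.

Our results concern the forecast at one prefix and count calls rather than tokens. They leave intact the use of pilots to divide a budget among many separate targets, as in BranD's risk analysis. We have not determined whether the exact constant in Theorem 2 persists with unlimited fan-out. Another open problem is to quantify how much of a read an exact length provides.

## A RELATED WORK AND DISCUSSION

**Splitting and Allocation.** Glasserman et al. (1999) and Dean & Dupuis (2009) analyzed splitting guided by a function of the visible state. Webber et al. (2020) proved a sharp variance bound within the class of weighted ensemble methods. For LLMs, Liu et al. (2026) derived the asymptotic variance of weighted ensemble sampling, and Khomich et al. (2026) allocated branches through a variance decomposition. These works assume that intermediate states are available. Our upper bound adapts the standard splitting construction; the main new contribution is the lower bound that charges separately for reading.

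**Lower Bounds.** Dagum et al. (2000) established the optimal cost of estimating a mean from independent samples. Lee & Valiant (2021) proved adaptive lower bounds for estimating the composition of a population of coins, which corresponds to one hidden level of branching. Zhu & Lu (2026) gave worst-case sampling lower bounds with and without a reward model. Closest to our question, Li (2026) computed a cost of order $1/p$ for Monte Carlo advantage estimates on a chain of forks and argued that branched rollouts share it. For estimating $p$, Theorem 1 proves this barrier for every generator, adaptive policy and estimator, and identifies the number of reads that removes it.

**Proof Techniques.** The bounded oscillation of the logarithm of a maximal function goes back to Coifman & Rochberg (1980). Revealing a few hidden variables to simplify a posterior is related to the pinning argument of Montanari (2008). We choose those variables along heavy paths, in the sense of Sleator & Tarjan (1983).

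## B PROOFS

We use two standard results. Since $\mu_v$ is a nonnegative martingale along a sampled response, Doob's maximal inequality gives

$$P\Big(\max_{v\preceq u\preceq\omega}\mu_u\ge x\ \Big|\ v\Big)\le\mu_v/x. \tag{8}$$

Next, suppose the learner's transcript has fixed finite support and probabilities that are continuously differentiable in $t\in[0,w]$. If its Fisher information is at most $I$ and $\dot p_t\le-a<0$ throughout, the van Trees inequality with a squared-cosine prior (Gill & Levit, 1995) gives

$$\sup_{t\in[0,w]}\mathbb E_t(\widehat p-p_t)^2\ge\frac{a^2}{I+4\pi^2/w^2}. \tag{9}$$

This remains true when an independent random seed is included in the transcript. Dots denote derivatives in $t$. The *score* is the derivative of the log-likelihood. Its increments are martingale differences, so the Fisher information is the expected sum of their conditional second moments. We call each such moment the *information of the action*.

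### B.1 Information in Sealed Clusters

Fix $\theta\in(0,1]$ and let $P_t(\omega)\propto P(\omega)h_t(\omega)$. Assume that $h_t\ge1$ is smooth and nondecreasing in $t$, and that $h_t(\omega)=1$ whenever $\mu_\omega^*\ge\theta$. In particular, $h_t=1$ on long responses. Define

$$\phi=\partial_t\log h_t\ge0,\qquad \phi_v=\mathbb E_t[\phi\mid v],\qquad \nu_v=P_t(\text{long}\mid v)=\frac{\mu_v}{\mathbb E_P[h_t\mid v]}\le\mu_v.$$

Differentiation gives

$$\partial_t\log P_t(c\mid v)=\phi_c-\phi_v,\qquad \dot\nu_v=-\nu_v\phi_v. \tag{10}$$

We call the family *admissible* if also $\nu_v\phi_v\le\theta$ for all $v$ and $t$, and we assume this throughout the subsection.

Let $T$ be a rooted tree shape whose leaves all lie $D-|u|$ steps below its root. Label the root by the prefix $u$, and draw each child's label independently from $P_t$ given its parent's label. Let $Z_T(u)$ be the probability that all leaves are short. When it is positive, put $\lambda_T(u)=\partial_t\log Z_T(u)$.

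**Lemma 1** (Cluster likelihood). *If $u$ is not low, then $Z_T(u)$ does not depend on $t$. If $u$ is low and $|T|\theta\le1/2$, then*

$$Z_T(u)\ge1-|T|\theta,\qquad |\lambda_T(u)|\le2|T|\theta. \tag{11}$$

*Proof.* The first claim holds because $h_t=1$ below $u$. If $\nu_u=0$, then $Z_T(u)=1$ for all $t$ and there is nothing to prove. For any $u$ with $\nu_u>0$, low or not, define

$$y_T(u)=\frac{1-Z_T(u)}{\nu_u}.$$

A union bound gives $0\le y_T(u)\le|T|$. We prove by induction on the number of edges that

$$0\le\dot y_T(u)\le\theta\binom{|T|}2. \tag{12}$$

If $T$ has no edge, then $u$ is a long leaf and $y_T(u)=1$.

If the root has one child, with subtree $T'$, then

$$y_T(u)=\sum_{c:\,\nu_c>0}\frac{P_t(c\mid u)\nu_c}{\nu_u}\,y_{T'}(c).$$

The coefficients are the probabilities $P_t(c\mid u,\text{long})$. They sum to one and do not depend on $t$, because $h_t=1$ on long responses. Hence Eq. (12) is inherited from $T'$ without loss. This is why the depth does not enter.

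Otherwise, split $T$ into shapes $T_1,T_2$ that share only the root. Their labels are independent, so $Z_T=Z_1Z_2$ and $y_T=y_1+y_2-\nu_uy_1y_2$. By Eq. (10),

$$\dot y_T=Z_2\dot y_1+Z_1\dot y_2+\nu_u\phi_u\,y_1y_2.$$

This is nonnegative and at most $\theta\big[\binom{|T_1|}2+\binom{|T_2|}2+|T_1||T_2|\big]=\theta\binom{|T|}2$, which proves Eq. (12).

Now let $u$ be low, so that $\nu_u\le\theta$. Then $Z_T=1-\nu_uy_T\ge1-|T|\theta\ge1/2$. Moreover, $\dot Z_T=\nu_u\phi_uy_T-\nu_u\dot y_T$ is a difference of two numbers in $[0,|T|\theta]$. Dividing by $Z_T$ completes the proof. □

**Lemma 2** (Information of one action). *Consider an action in a cluster $T$ of size $n$ with top $u$. A call from a named or open origin $u$ is the case $n=0$. If $u$ is not low, the information is zero. If $u$ is low, the following bounds hold.*

*(a) For a call with $n=0$ or $(n+1)\theta\le1/2$, the information is at most*

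$$\frac{\nu_u}{1-\nu_u-n\theta}\,(\phi_u+4n\theta)^2.$$

*(b) For a read of a response $\omega$ with $n=1$ or $n\theta\le1/2$, it is at most $(\sigma+2(n-1)\theta)^2$, where $\sigma^2$ is the variance of $\phi(\omega)$ given the transcript so far.*

*Proof.* The learner's choices depend only on its observations and its seed. Summing over the hidden labels, the likelihood of a transcript is therefore, up to a factor independent of $t$,

$$\prod_{\substack{\text{sampled edges }v\to c\\ \text{with both ends open}}}P_t(c\mid v)\ \prod_{\text{clusters }T'}Z_{T'}(\text{top of }T'). \tag{13}$$

In particular, given the transcript, the clusters are independent. Each follows the branching law conditioned on all its leaves being short. If $u$ is not low, the factors affected by the action do not depend on $t$, so the information is zero.

A read, or a call that returns a long response, opens a path from $u$ to a leaf $\omega$. The rest of $T$ breaks into clusters $T_i$ with tops $u_i$ on this path. By Eqs. (10) and (13), the score increment is

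$$\Delta=\phi(\omega)-\phi_u+\sum_i\lambda_{T_i}(u_i)-\lambda_T(u), \tag{14}$$

where $Z_T=1$ and $\lambda_T=0$ if $n=0$.

For a read, $\sum_i|T_i|=n-1$, so Lemma 1 bounds the sum in Eq. (14) by $2(n-1)\theta$ in absolute value. The terms $\phi_u$ and $\lambda_T(u)$ are fixed before the action. Since $\Delta$ has conditional mean zero, the triangle inequality for standard deviations proves (b).

For a call, let $\alpha$ be the conditional probability of a long outcome. Before conditioning on the $n$ short leaves, this probability is $\nu_u$. Hence $\alpha\le\nu_u/Z_T(u)$ and

$$\frac{\alpha}{1-\alpha}\le\frac{\nu_u}{1-n\theta-\nu_u}.$$

On a long outcome, $\phi(\omega)=0$ and $\sum_i|T_i|=n$, so $|\Delta|\le M:=\phi_u+4n\theta$. The report "short" is a single possible observation. Since $\Delta$ has mean zero, its absolute value on that observation is at most $M\alpha/(1-\alpha)$. The information is therefore at most

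$$M^2\alpha+\frac{M^2\alpha^2}{1-\alpha}=\frac{M^2\alpha}{1-\alpha},$$

which proves (a). □

**Lemma 3** (Breaking large clusters). *Let $\theta\le1/2$ and $K=\lfloor1/(2\theta)\rfloor$. Any learner can be given fan-out $K$, without changing its output, by adding at most $8\theta B$ reads in expectation.*

*Proof.* Whenever a cluster reaches size $K$, start at its top and repeatedly move to a child with the most leaves below it. Read the leaf reached. Every resulting cluster has size at most $K/2$. The original learner ignores these extra observations.

To count them, use the potential $\sum_T(|T|-K/2)^+$, which starts at zero and is nonnegative. A short call raises it by at most one. Opening a path cannot raise it, since $x\mapsto(x-K/2)^+$ is nondecreasing and superadditive. Each extra read lowers it by $K/2$. The number of extra reads is thus at most $2/K$ times the number of calls, and $K\ge1/(4\theta)$. □

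### B.2 Proof of Theorem 1: Lower Bound

**The family.** Set

$$\theta=\max\Big\{2p,\frac N{2B}\Big\}\le\frac12,\qquad \ell=\log(\theta/p)\ge\log2,\qquad b_v=\log^+(\theta/\mu_v^*)\in[0,\ell].$$

Take $h_t(\omega)=e^{tb_\omega}$ for $0\le t\le w=(\log2)/\ell$, so that $\phi(\omega)=b_\omega$. Since $1\le h_t\le2$, we have $P_t\in\mathcal N_1$ and $P_t(\cdot\mid v)\le2P(\cdot\mid v)$.

The values $b_v$ are nonincreasing along paths, so $\phi_v\le b_v$. At a low prefix, $\nu_v\le\mu_v^*=\theta e^{-b_v}$. Consequently,

$$\nu_v\phi_v\le\theta,\qquad \nu_v(\phi_v+2)^2\le\theta e^{-b_v}(b_v+2)^2\le4\theta. \tag{15}$$

At all other prefixes $\phi_v=0$, so the family is admissible.

For low $v$ and $x>0$, the event $b_v-b_\omega\ge x$ forces the martingale $\mu$ to reach $e^x\mu_v^*$ below $v$. By Eq. (8), this has probability at most $e^{-x}$ under $P(\cdot\mid v)$. Integrating the tail and changing measure gives

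$$\mathbb E_t[(b_v-b_\omega)^2\mid v]\le4. \tag{16}$$

**The information.** Modify the learner as in Lemma 3. Every call now has $(n+1)\theta\le1/2$, and every read has $n\theta\le1/2$. By Lemma 2(a) and Eq. (15), each call has information at most $2\nu_u(\phi_u+2)^2\le8\theta$.

For a read in a cluster with low top $u$, the law of the leaf is obtained from $P_t(\cdot\mid u)$ by conditioning on an event of probability $Z_T(u)\ge1/2$. Eq. (16) gives $\sigma^2\le8$, so the information is at most $(\sqrt8+1)^2<15$.

Using $\theta B\le2pB+N/2$, the total information satisfies

$$I\le8\theta B+15(N+8\theta B)\le256(pB+N). \tag{17}$$

**The change in $p$.** By Eq. (8),

$$\mathbb E_Pb_\omega=\int_p^\theta P(\mu_\omega^*<x)\frac{dx}x\ge\int_p^\theta\Big(1-\frac px\Big)\frac{dx}x=\ell-1+e^{-\ell}\ge\frac\ell4.$$

The last inequality holds at $\ell=\log2$. It extends to larger $\ell$ because $\ell-1+e^{-\ell}$ is convex and vanishes at zero. Exponential tilting increases the mean of $b_\omega$, so $\phi_o\ge\ell/4$ for all $t\in[0,w]$. Also $p_t\ge p/2$. Hence $\dot p_t=-p_t\phi_o\le-p\ell/8$.

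Eq. (9) now yields

$$\sup_t\mathbb E_t(\widehat p-p_t)^2\ge\frac{p^2\ell^2}{64\,[\,256(pB+N)+83\ell^2\,]}. \tag{18}$$

Finally, $2+N/(pB)\le3\theta/p$, so $\Lambda\le\ell+\log3\le3\ell$. The lower bound follows with $c_0=6\times10^{-6}$. □

### B.3 Proof of Theorem 1: Upper Bound

Returning $p$ has risk at most $p^2$. It therefore suffices to attain risk $c_1\rho p^2\Lambda^2/(pB+N)$. If $N\le pB$, independent sampling has risk at most $2p/B\le9p^2\Lambda^2/(pB+N)$.

Suppose $N>pB$, and use the rule of Section 3.3 with

$$k=\lceil\log_2(N/(pB))\rceil,\qquad m=\lceil B/N\rceil.$$

Then $1\le k\le3\Lambda$ and $2^kmp\ge1$. Fix $P'\in\mathcal N_1$ and mark its quantities with primes. We have $p'\le2p$ and $\mu_v'\le4\mu_v$.

**Variance of a run.** For nonterminal $v$, define $X_v$ recursively by drawing a child $c$. If $c$ is a leaf, return the indicator that it is long. Otherwise, return the average of $n_c/n_v$ independent copies of $X_c$. A run returns $X_o$.

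Let $s_v^2=\operatorname{Var}'(\mu_c'\mid v)$. By induction, $\mathbb E'X_v=\mu_v'$ and

$$\operatorname{Var}'X_v=s_v^2+\sum_{c\text{ nonterminal}}P'(c\mid v)\frac{n_v}{n_c}\operatorname{Var}'X_c.$$

Unrolling the recursion gives $\operatorname{Var}'X_o=\mathbb E'\sum_{v\prec\omega}s_v^2/n_v$.

For $j<k$, let $\tau$ be the first prefix of level at least $j+1$, or the leaf if there is none. Its parent has level at most $j$, so $\mu_\tau'\le4\rho2^{j+1}p$. Orthogonality of martingale increments gives

$$\mathbb E'\sum_{v\prec\tau}s_v^2\le\mathbb E'(\mu_\tau')^2\le4\rho2^{j+1}p\,p'\le16\rho2^jp^2.$$

Level $j$ thus contributes at most $16\rho p^2$ to the variance. The levels from $k$ onward contribute at most $p'/(2^km)\le2p^2$. Hence $\operatorname{Var}'X_o\le18\rho kp^2$.

**Cost of a run.** The expected number of sampled transitions from $v$ to $c$ is $n_vP'(c)$. The expected number of extra calls from a nonterminal $c$ is therefore $P'(c)(n_c-n_v)$. By Eq. (8), a response reaches level $j$ with $P'$-probability at most $2^{1-j}$.

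Telescoping along paths, the expected number of calls with origin below level $k$ is at most $1+\sum_{j=1}^{k-1}2^{j-1}2^{1-j}=k$. The expected number of other calls is at most $2^km\,2^{1-k}=2m$. A run thus uses, in expectation, at most $k$ reads and at most $k+2m\le5kB/N$ calls.

If $N\ge5k$, average $\lfloor N/(5k)\rfloor\ge N/(10k)$ independent runs. This respects both budgets and has risk at most $180\rho k^2p^2/N$. If $N<5k$, returning $p$ satisfies the same bound. Since $k\le3\Lambda$ and $N\ge(pB+N)/2$, the upper bound follows with $c_1=3240$. □

### B.4 Proof of Theorem 2

**The family.** Put $\theta=p+2pq$ and $\psi(x)=(\theta-x)^+/(2p)$. Since $p\le1/2$, we have $\theta\le4pq\le1$ and $\theta\le3p$. The function $\psi$ is convex, with $\psi(p)=q$ and $0\le\psi\le q+1/2$ on $[0,1]$. The identity

$$4p^3q(1-x)-x(\theta-x)^2=(x-p)^2(4pq-x)$$

shows that

$$x\,\psi(x)^2\le pq\,(1-x)\qquad\text{for }0\le x\le1. \tag{19}$$

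We construct a martingale $g$ with $0\le g_v\le\psi(\mu_v)$. Set $g_o=q$, and for each child $c$ of $v$ let

$$g_c=g_v\,\frac{\psi(\mu_c)}{\sum_{c'}P(c'\mid v)\psi(\mu_{c'})}.$$

By Jensen's inequality and induction, the denominator is at least $\psi(\mu_v)\ge g_v$, so $g_c\le\psi(\mu_c)$. If the denominator vanishes, then $g_v=0$ and we set $g_c=0$. This martingale is zero from the first time that $\mu$ reaches $\theta$.

Take $h_t(\omega)=1+tg_\omega$ for $0\le t\le\epsilon$. The ratio $P_t/P=(1+tg_\omega)/(1+tq)$ lies in $[(1+\epsilon)^{-1},1+\epsilon]$. Moreover,

$$\phi_v=\frac{g_v}{1+tg_v}\le\psi(\mu_v),\qquad \dot p_t=-\frac{pq}{(1+tq)^2}\le-\frac{pq}{(1+\epsilon)^2}.$$

The family is admissible because $\nu_v\phi_v\le\mu_v\psi(\mu_v)\le\theta^2/(8p)\le\theta$. By Eq. (19), every low prefix satisfies

$$\frac{\nu_v}{1-\nu_v}\,\phi_v^2\le pq. \tag{20}$$

**The information.** Since $0\le\phi\le3/2$, we always have $\sigma\le3/4$. If $K=1$, Lemma 2 and Eq. (20) bound the information by $pq$ per call and $9/16$ per read.

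If $K\ge2$, then $K\theta\le1/2$, $\theta\le1/4$ and $p\le1/12$. Put $s=(K-1)\theta$. At a low prefix $u$,

$$\frac{\nu_u}{1-\nu_u}\le4p\le5pq,\qquad \frac{1-\nu_u}{1-\nu_u-s}\le1+2s.$$

By Lemma 2, a call has information at most

$$(1+2s)\big(\sqrt{pq}+4s\sqrt{5pq}\big)^2\le(1+9s)^3pq,$$

and a read has information at most $(3/4+2s)^2\le\frac9{16}(1+9s)^3$.

Since $9s\le27(K-1)p$, in both cases $I\le\chi(pqB+\frac9{16}N)$. Applying Eq. (9) with $w=\epsilon$ proves Eq. (5). □

### B.5 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Let $S=(P(L>r))_{r\ge r_0}$. In the family of Appendix B.2, the conditional law of a long response is fixed, so the tail vector of $P_t$ is $(p_t/p)S$. Project the estimated tail $(1-\widehat F(r))_{r\ge r_0}$ orthogonally onto the line spanned by $S$, and write the result as $(\widehat p/p)S$. The loss in Eq. (6) is at least $(\widehat p-p_t)^2\|S\|^2/p^2$. Eq. (18) gives the claim. □

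*Proof of Proposition 1.* We may assume $\widehat p\in[0,1]$. A learner with no reads can simulate the disguise by making the corresponding calls to $P'$ and inventing uniform tokens. If the first token of a call is new at its origin, the whole continuation visits new vertices. Their hidden labels are then fresh draws from $P'$, so the simulation is exact. Some first token repeats an earlier edge with probability at most $B^2/W$.

Next, $\widetilde p$ averages $W$ independent variables in $[0,1]$ with mean $p'$, so $\mathbb E|\widetilde p-p'|\le1/\sqrt W$. Replacing $\widetilde p$ by $p'$ changes the squared error by at most $2|\widetilde p-p'|$. The simulating learner has budget $(B,0)$, and Eq. (7) follows. □
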